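\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mirr}{\operatorname{Mirr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title[Quasar convex problems with expectation constraints]{Near-Optimal Mirror Descent Methods for Quasar Convex Optimization Problems With Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study non-smooth $\gamma$-quasar convex problems whose inequality constraints are observed only through noisy samples. Switching methods with a fresh batch at every step use about $\gamma^{-2}\eps^{-4}$ samples. We give a mirror descent method that finds a global $\eps$-solution under $m$ quasar convex constraints with $\widetilde O(\gamma^{-2}\eps^{-2}+m\eps^{-2})$ samples. It needs only second moments and no Slater condition, and it samples constraint values only at the starting point. The number of calls to each function is minimax optimal up to logarithms. The main tool is a multiscale extrapolation under which the regret bound of mirror descent also controls the movement of the iterates. For a feasible center and fixed $m\ge2$, a second method attains the minimax order without logarithms. Finally, we prove that $\gamma^{-2}\eps^{-4}$ cannot be improved if the oracle is only known to satisfy the quasar convexity inequality.
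\end{abstract}

\maketitle

\section{Introduction}

A classical way to solve a non-smooth problem with inequality constraints is to step along a subgradient of the objective at nearly feasible points, and along a subgradient of a violated constraint elsewhere. This switching rule is due to Polyak \cite{Polyak}, and its mirror descent form to Nemirovsky and Yudin \cite{NY}. Adaptive and stochastic versions were given in \cite{Bayandina}. These methods allow noisy subgradients, but they use exact constraint values to choose the type of each step. Such values are unavailable when a constraint is an expectation, for example a bound on a risk or on an error rate.

For convex problems with an expectation constraint, Lan and Zhou \cite{LanZhou} estimate the constraint by a batch at each step, which leads to $\widetilde O(\eps^{-4})$ samples. Recursive estimators reduce this to $\widetilde O(\eps^{-3})$ \cite{Luo}; see also \cite{Upadhyay}. Primal--dual and online methods reach $\widetilde O(\eps^{-2})$ \cite{Boob,YuLeeLee,YuNeelyWei}. They control averages of function values along the trajectory, and they need Jensen's inequality to obtain one point that is both nearly optimal and nearly feasible.

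Jensen's inequality fails for quasar convex functions. This class arose in the learning of linear dynamical systems \cite{Hardt}. Accelerated methods for it were developed in \cite{Hinder} and, on a known convex set, in \cite{Rubio}. Stochastic problems without functional constraints were studied in \cite{Jin,Kovalev,Saad}. Our starting point is the work of Alkousa \cite{Alkousa}, who analyzed switching mirror descent for a non-smooth quasar convex objective under convex constraints. The stochastic algorithms there take $O(\gamma^{-2}\eps^{-2})$ steps at best. They use exact constraint values to switch and exact objective values to select the output. Replacing these values by batch means costs about $\gamma^{-2}\eps^{-4}$ samples of every function.

In this paper, we show that exact values can be dispensed with at almost no cost. Let $M^2$ bound the second moments of the stochastic subgradients, let $\sigma^2$ bound the variances of the sampled constraint values, and let $\Theta_0$ be the radius of the domain in the chosen prox-setup. We prove the following.
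\begin{enumerate}
\item A global $\eps$-solution under $m$ quasar convex constraints can be found with high probability using
\begin{equation}\label{eq:total}
\widetilde O\left(\frac{M^2\Theta_0^2}{\gamma^2\eps^2}+m\,\frac{M^2\Theta_0^2+\sigma^2}{\eps^2}\right)
\end{equation}
calls to individual functions (Theorem \ref{thm:main}). For $\sigma\ge M\Theta_0$, this is the cost of unconstrained minimization \emph{plus} the cost of testing one point for feasibility. The constraints may be active at the solution, and the objective needs to be quasar convex only at nearly feasible points.
\item If the functions have different parameters, each is called only as often as its own parameters require in the worst case, up to logarithms (Theorems \ref{thm:main} and \ref{thm:lower}). In particular, the number of calls to a convex constraint does not depend on the quasar parameter of the objective.
\item If the center of the objective is feasible, as in \cite{Alkousa}, and $m\ge2$ is fixed, the minimax number of calls has the exact order $(M^2\Theta_0^2/\gamma^2+\sigma^2)/\eps^2$ (Theorem \ref{thm:avg} and Corollary \ref{cor:exact}).
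\item The usual analysis of switching methods uses only a bound on the oracle vectors and the quasar convexity inequality. Under these hypotheses alone, $\Omega(\gamma^{-2}\eps^{-4})$ samples are necessary (Theorem \ref{thm:four}).
\end{enumerate}
To our knowledge, these are the first bounds of order $\eps^{-2}$ for quasar convex problems with noisy constraint values.

The first result rests on Lemma \ref{lem:key}. On a quasar convex problem the usual iterates can visit polynomially many mutually distant points (Remark \ref{rem:wander}). We therefore query the oracle at a point extrapolated from several earlier iterates. This adds a negative term to the regret bound, which limits the number of moves of length $r$ to $\widetilde O(r^{-2})$ at all scales at once. All function values along such a trajectory can be recovered cheaply by integrating stochastic subgradients.

Several ingredients are known. Sampling a gradient at a random point of a segment is used in \cite{CMO,Zhang}. Our estimator follows the pattern of multilevel Monte Carlo \cite{Giles} and nested variance reduction \cite{ZhouXuGu}. Adding the predictions of several online learners appears in \cite{CutCombine}. Our second method combines iterate averaging as in \cite{CutAnytime,NesterovShikhman} with weights driven by accumulated constraint violation, in the spirit of \cite{YuNeelyWei}.

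The rest of the paper has four main sections. Sect.~\ref{sec:fund} states the problem and the assumptions. Sect.~\ref{sec:extra} presents the extrapolated method, and Sect.~\ref{sec:avg} the averaged method. Sect.~\ref{sec:lower} contains the lower bounds.

\section{Fundamentals}\label{sec:fund}

Let $Q$ be a compact convex subset of a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$, with dual $(\mathbf E^*,\|\cdot\|_*)$. Fix a continuously differentiable, $1$-strongly convex prox-function $d$ on $Q$, and put
\begin{gather*}
V(u,x)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle\ge\tfrac12\|u-x\|^2,\\
\Mirr_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,x)\}.
\end{gather*}
We are given $x_0\in Q$ and $\Theta_0>0$ with $\max_{u\in Q}V(u,x_0)\le\Theta_0^2$. The diameter of $Q$ is then at most $3\Theta_0$.

\begin{definition}[\cite{Hardt,Hinder,Rubio}]\label{def:quasar}
Let $\gamma\in(0,1]$. A function $f$ is $\gamma$-quasar convex on $Q$ with center $x_*$ if $x_*$ minimizes $f$ on $Q$ and $\langle\nabla f(x),x-x_*\rangle\ge\gamma(f(x)-f(x_*))$ for all $x\in Q$. For $\gamma=1$ it is called star-convex.
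\end{definition}

\textbf{Problem setting.} Let $m\ge1$, and let $x_*$ be a solution of
\begin{equation}\label{eq:problem}
\min\{f(x):\ x\in Q,\ g_i(x)\le0,\ i=1,\dots,m\}.
\end{equation}
We write $g_0=f$ and $g=\max_{1\le i\le m}g_i$. A point $\hat x\in Q$ is an \emph{$\eps$-solution} if $f(\hat x)-f(x_*)\le\eps$ and $g(\hat x)\le\eps$. Each $g_i$ comes with a Borel map $\nabla g_i:Q\to\mathbf E^*$, normally a selection of its Clarke subdifferential. We make three assumptions.

\smallskip
\textbf{(A1)} A \emph{gradient call} to $g_i$, $0\le i\le m$, at $x\in Q$ returns a vector $\nabla g_i(x,\xi)$ with
\[
\E\nabla g_i(x,\xi)=\nabla g_i(x),\qquad \E\|\nabla g_i(x,\xi)\|_*^2\le M_i^2 .
\]
A \emph{value call} to $g_i$, $1\le i\le m$, returns a number $g_i(x,\xi)$ with mean $g_i(x)$ and variance at most $\sigma_i^2$. Every call uses fresh randomness. Values of $f$ are not available.

\smallskip
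\textbf{(A2)} For $0\le i\le m$ and $a,b\in Q$,
\[
g_i(b)-g_i(a)=\int_0^1\langle\nabla g_i(a+s(b-a)),b-a\rangle\,ds .
\]

\smallskip
\textbf{(A3)} There are $\gamma_0,\dots,\gamma_m\in(0,1]$ such that, for $x\in Q$,
\begin{align*}
\langle\nabla f(x),x-x_*\rangle&\ge\gamma_0(f(x)-f(x_*))&&\text{if }f(x)>f(x_*)\text{ and }g(x)\le\eps,\\
\langle\nabla g_i(x),x-x_*\rangle&\ge\gamma_i\,g_i(x)&&\text{if }i\ge1\text{ and }g_i(x)>0.
\end{align*}

The parameters $M_i,\sigma_i,\gamma_i$ are known, and we assume $\eps\le M_i\Theta_0$ for all $i$. By (A1) and (A2), $g_i$ is $M_i$-Lipschitz. Assumption (A2) holds for every Borel selection of the Clarke subdifferential of a locally Lipschitz function that is convex, Clarke regular or semialgebraic \cite{Davis}. General Lipschitz functions are covered in Remark \ref{rem:lip}.

Assumption (A3) holds when $f$ satisfies Definition \ref{def:quasar} with a feasible center and the $g_i$ are convex, which is the class considered in \cite{Alkousa}. It does not require $x_*$ to minimize $f$ on $Q$. For example, it holds for arbitrary convex constraints and $f=\varphi\circ F$, where $F$ is convex and $\varphi$ is smooth with $\gamma_0\le\varphi'\le1$.

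We use two standard lemmas.

\begin{lemma}[see \cite{Bayandina}]\label{lem:md}
If $z\in Q$, $p\in\mathbf E^*$ and $z^+=\Mirr_z(p)$, then for all $u\in Q$,
\[
\langle p,z-u\rangle\le\tfrac12\|p\|_*^2+V(u,z)-V(u,z^+).
\]
\end{lemma}

For a real random variable $Z$, numbers $\nu\ge0$, $\alpha>0$ and an odd integer $L$, let $\Est(Z;\nu,\alpha,L)$ be the median of $L$ independent means, each of $1+\lfloor4\nu^2/\alpha^2\rfloor$ independent copies of $Z$.

\begin{lemma}[Median of means \cite{NY}]\label{lem:mom}
If $Z$ has variance at most $\nu^2$, then $|\Est(Z;\nu,\alpha,L)-\E Z|>\alpha$ with probability at most $e^{-L/8}$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, each mean errs by more than $\alpha$ with probability at most $1/4$. The median does so only if at least half of the means do. Apply Hoeffding's inequality.
\end{proof}

\section{Extrapolated Mirror Descent for Quasar Convex Problems With Expectation Constraints}\label{sec:extra}

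\subsection{Mirror Descent With Multiscale Extrapolation.}

Fix an integer $K\ge1$. Put $r_k=3\Theta_02^{-k}$ for $0\le k\le K$, and $r_\infty=0$. We maintain a point $z_t$ and anchors $a_t^1,\dots,a_t^K$, all equal to $x_0$ at $t=0$. The extrapolated point is
\begin{equation}\label{eq:y}
y_t=z_t+\frac1K\sum_{k=1}^K(z_t-a_t^k).
\end{equation}
Given a vector $p_t\in\mathbf E^*$, we update
\begin{equation}\label{eq:update}
\begin{aligned}
z_{t+1}&=\Mirr_{z_t}(p_t),\\
k_t&=\min\{1\le k\le K:\ \|z_{t+1}-a_t^k\|>r_k\}\qquad(\min\emptyset=\infty),\\
a_{t+1}^k&=z_{t+1}\ \text{ if }k\ge k_t,\qquad a_{t+1}^k=a_t^k\ \text{ if }k<k_t.
\end{aligned}
\end{equation}
For $0\le k\le K$, divide time into consecutive \emph{$k$-blocks}. A $k$-block starts at time $0$ and at every time $t+1$ with $k_t\le k$. There is a single $0$-block, and every $k$-block with $k\ge1$ lies in a $(k-1)$-block. On a $k$-block starting at time $s$ we have $a_t^k=z_s$.

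\begin{lemma}\label{lem:key}
For arbitrary vectors $p_t$, every $T\ge0$ and every $u\in Q$,
\begin{equation}\label{eq:key}
\sum_{t<T}\langle p_t,y_t-u\rangle+\frac1{2K}\sum_{t<T}r_{k_t}^2\le\Theta_0^2+\sum_{t<T}\|p_t\|_*^2 .
\end{equation}
If $s$ and $t$ lie in the same $k$-block, $1\le k\le K$, then $\|y_s-y_t\|\le6r_k$.
\end{lemma}

\begin{proof}
Summing Lemma \ref{lem:md} gives
\begin{equation}\label{eq:base}
\sum_{t<T}\langle p_t,z_t-u\rangle\le\Theta_0^2+\frac12\sum_{t<T}\|p_t\|_*^2 .
\end{equation}
Fix $k\ge1$, and let $\{s,\dots,s'-1\}$ be the nonempty part of a $k$-block before time $T$. Sum Lemma \ref{lem:md} over these times with $u=z_s$. Since $V(z_s,z_s)=0$,
\[
\sum_{t=s}^{s'-1}\langle p_t,z_t-a_t^k\rangle\le\frac12\sum_{t=s}^{s'-1}\|p_t\|_*^2-V(z_s,z_{s'}).
\]
The divergence is nonnegative, and it exceeds $r_k^2/2$ if $k_{s'-1}=k$. Every $t$ with $k_t=k$ is the last time of a $k$-block. Summing over the blocks, we get
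\[
\sum_{t<T}\langle p_t,z_t-a_t^k\rangle\le\frac12\sum_{t<T}\|p_t\|_*^2-\frac12\sum_{t<T,\ k_t=k}r_k^2 .
\]
Average this over $k=1,\dots,K$ and add \eqref{eq:base}. This proves \eqref{eq:key}.

On a $k$-block, all $z_t$ lie within distance $r_k$ of the $k$-th anchor. The anchors with index $j\le k$ are constant there. Each anchor with $j>k$ equals $z_{t'}$ for some $t'$ in the block. Since $y_t=2z_t-K^{-1}\sum_ja_t^j$, we obtain $\|y_s-y_t\|\le4r_k+2r_k$.
\end{proof}

For general vectors $p_t$, the first sum in \eqref{eq:key} may be very negative. In our algorithm, (A3) will make its terms positive in conditional expectation until a solution is visited. The inequality then bounds both the number of steps and the movement.

\begin{remark}\label{rem:wander}
The plain subgradient method has no such movement bound, even for star-convex functions. Let $h=\pi/(2q)$ with $q\in\mathbb N$. In Euclidean $\mathbb R^n$, let unit vectors $u_0,u_1,\dots$ follow the quarter circles $e_1\to e_2\to\dots\to e_n$ in angular steps $h$. Put $v_t=(u_t-u_{t+1})/h$ and
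\[
f(x)=\max\Big\{0,\ \max_t\big[\langle v_t,x\rangle-3\dist(x,\mathbb R_+u_t)\big]\Big\}.
\]
This function is $4$-Lipschitz, nonnegative and positively homogeneous, so it is star-convex with center $0$. We have $\|v_t\|\le1$, $\langle v_t,u_t\rangle=(1-\cos h)/h$, and $\dist(u_t,\mathbb R_+u_s)\ge\|u_t-u_s\|/2$. Hence only the $t$-th term is active near $u_t$, and $v_t$ is a Clarke subgradient there. The method $u_{t+1}=u_t-hv_t$ can thus visit about $1/h$ orthogonal unit vectors within its usual horizon of $h^{-2}$ steps.
\end{remark}

\subsection{Estimating the Functions Along the Trajectory.}\label{subsec:est}

Given a confidence parameter $\delta\in(0,1/2)$, put
\begin{gather*}
K_i=\left\lceil\log_2\frac{288M_i\Theta_0}{\eps}\right\rceil,\qquad K=\max_{0\le i\le m}K_i,\qquad S=\left\lceil\log_2\frac2\delta\right\rceil,\\
\eta_i=\frac{\gamma_i\eps}{8M_i},\qquad h_i=\frac{\eta_i}{2M_i},\qquad\eta=\min\{r_K,\eta_0,\dots,\eta_m\}.
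\end{gather*}
Let $L_0$ and $L$ be the smallest odd integers with
\[
L_0\ge8\ln\frac{4m}\delta,\qquad L\ge8\ln\frac{4(m+1)SK4^K}{\delta}.
\]
Note that $K\ge9$, $L=O(K+\ln(m/\delta))$, and
\begin{equation}\label{eq:finest}
\frac{\eps}{192}<M_ir_{K_i}\le\frac{\eps}{96}.
\end{equation}

The point $y_t$ may lie outside $Q$. Call the time $t$ \emph{inner} if $\dist(y_t,Q)\le\eta$, and \emph{outer} otherwise. At an inner time, let $x_t$ be a nearest point of $Q$ to $y_t$. At an outer time, the separation theorem gives $\ell_t\in\mathbf E^*$ with
\begin{equation}\label{eq:sep}
\|\ell_t\|_*=1,\qquad\langle\ell_t,y_t-u\rangle\ge\eta\quad\forall u\in Q.
\end{equation}
These choices involve only the known set $Q$, and we make them by fixed Borel rules. In the Euclidean case, one projection provides either of them.

For an inner time $t$ and $0\le k\le K$, put $b_t^k=x_s$, where $s$ is the first inner time of the $k$-block containing $t$. In particular, $b_t^0=x_0$. Lemma \ref{lem:key}, the bound $\eta\le r_K$ and the bound $r_0$ on the diameter of $Q$ give, for $1\le k\le K$,
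\begin{equation}\label{eq:chain}
\|b_t^k-b_t^{k-1}\|\le8r_{k-1}=16r_k,\qquad\|x_t-b_t^k\|\le8r_k .
\end{equation}
The pair $(b_t^{k-1},b_t^k)$ is the same at all inner times of a $k$-block. At the first of these times, for each $i$ with $K_i\ge k$, we compute
\begin{equation}\label{eq:D}
\begin{aligned}
D_i^k&=\Est\big(Z;\,16M_ir_k,\,\eps/(12K),\,L\big),\\
Z&=\big\langle\nabla g_i\big(b_t^{k-1}+\omega(b_t^k-b_t^{k-1}),\xi\big),\,b_t^k-b_t^{k-1}\big\rangle,
\end{aligned}
\end{equation}
where $\omega$ is uniform on $[0,1]$. We keep $D_i^k$ until the block ends. By (A1), (A2) and \eqref{eq:chain}, $Z$ has mean $g_i(b_t^k)-g_i(b_t^{k-1})$ and variance at most $(16M_ir_k)^2$. Once, at the start, we also set
\begin{equation}\label{eq:D0}
D_0^0=0,\qquad D_i^0=\Est\big(g_i(x_0,\xi);\,\sigma_i,\,\eps/12,\,L_0\big),\quad i\ge1.
\end{equation}
At an inner time $t$, define $\hat g_{i,t}=\sum_{k=0}^{K_i}D_i^k$, using the current estimates. Call an estimate \emph{wrong} if its error exceeds the accuracy prescribed in \eqref{eq:D} or \eqref{eq:D0}.

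\begin{lemma}\label{lem:track}
If no estimate made up to and including an inner time $t$ is wrong, then
\[
|\hat g_{0,t}-(f(x_t)-f(x_0))|\le\frac\eps4,\qquad|\hat g_{i,t}-g_i(x_t)|\le\frac\eps4\quad(1\le i\le m).
\]
\end{lemma}

\begin{proof}
The estimated differences telescope to $g_i(b_t^{K_i})-g_i(x_0)$, with total error at most $\eps/12$. For $i\ge1$, the estimate $D_i^0$ adds an error of at most $\eps/12$. Finally, $|g_i(x_t)-g_i(b_t^{K_i})|\le8M_ir_{K_i}\le\eps/12$ by \eqref{eq:chain} and \eqref{eq:finest}.
\end{proof}

\subsection{The Switching Algorithm and Its Complexity.}

Algorithm \ref{alg:main} switches according to the estimates $\hat g_{i,t}$. Its stopping criterion charges for movement as well as for steps.

\begin{algorithm}[ht]
\caption{Extrapolated Stochastic Mirror Descent for Problems With Expectation Constraints.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\delta$, $x_0$, $\Theta_0$, and the parameters $M_i,\sigma_i,\gamma_i$.
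\STATE Compute the estimates \eqref{eq:D0}.
\FOR{each of $S$ runs}
\STATE Set $t=0$, $C_0=0$, $z_0=a_0^1=\dots=a_0^K=x_0$.
\REPEAT
\STATE Compute $y_t$ by \eqref{eq:y}.
\IF{$t$ is outer}
\STATE $p_t=\eta\ell_t/2$, \ $w_t=\eta^2/4$.
\ELSE
\STATE Compute $x_t$, the estimates \eqref{eq:D} that are due, and all $\hat g_{i,t}$.
\IF{$\hat g_{j,t}>3\eps/4$ for some $j\ge1$}
\STATE Let $i$ be the smallest such $j$. \quad (non-productive step)
\ELSE
\STATE Let $i=0$ and record $(x_t,\hat g_{0,t})$. \quad (productive step)
\ENDIF
\STATE $p_t=h_i\nabla g_i(x_t,\xi)$, \ $w_t=\eta_i^2/4$.
\ENDIF
\STATE Apply \eqref{eq:update}, set $C_{t+1}=C_t+w_t+r_{k_t}^2/(2K)$, and increase $t$ by $1$.
\UNTIL{$C_t\ge2\Theta_0^2$.}
\ENDFOR
\STATE \textbf{Output:} a recorded point $\hat x$ with the least $\hat g_{0,t}$, or $x_0$ if there is none.
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. The notation $\widetilde O$ hides powers of $K$ and $\ln(m/\delta)$.

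\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A3)}, Algorithm \ref{alg:main} returns an $\eps$-solution of \eqref{eq:problem} with probability at least $1-\delta$. The following bounds hold on every realization, with absolute constants.
\begin{enumerate}
\item It makes $O(L_0(1+\sigma_i^2/\eps^2))$ value calls to $g_i$, $i\ge1$, all at $x_0$.
\item The estimates \eqref{eq:D} use $O(SLK^3M_i^2\Theta_0^2/\eps^2)$ gradient calls to $g_i$.
\item The numbers $T_i$ of steps along $g_i$ satisfy
\[
\sum_{i=0}^mT_i\,\frac{\gamma_i^2\eps^2}{M_i^2\Theta_0^2}\le768\,S.
\]
There are at most $12S\Theta_0^2/\eta^2$ outer steps, and they use no calls.
\end{enumerate}
In particular, with $\sigma_0=0$, each $g_i$ is called
\begin{equation}\label{eq:each}
\widetilde O\left(\frac{M_i^2\Theta_0^2}{\gamma_i^2\eps^2}+\frac{\sigma_i^2}{\eps^2}\right)
\end{equation}
times. For common parameters $M,\sigma,\gamma$, the total number of calls is \eqref{eq:total}.
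\end{theorem}

\begin{proof}
\emph{Number of calls.} Consider one run. Since $w_t\ge\eta^2/4$, its length $T$ is bounded by a deterministic number. Since $w_t\le\Theta_0^2/256$ and $r_1^2/(2K)\le\Theta_0^2/8$, we have $C_T\le3\Theta_0^2$. Therefore
\[
\sum_{t<T}w_t\le3\Theta_0^2,\qquad\sum_{t<T}r_{k_t}^2\le6K\Theta_0^2 .
\]
The first inequality, summed over the runs, gives (3). Let $B_k$ be the number of $k$-blocks in the run. Then $B_k\le1+|\{t<T:k_t\le k\}|$, so
\begin{equation}\label{eq:blocks}
\sum_{k=1}^KB_kr_k^2\le\sum_{k=1}^Kr_k^2+\frac43\sum_{t<T}r_{k_t}^2\le3\Theta_0^2+8K\Theta_0^2\le9K\Theta_0^2 .
\end{equation}
For $k\le K_i$, one estimate $D_i^k$ uses at most
\[
L\big(1+4(192KM_ir_k/\eps)^2\big)\le5L(192KM_ir_k/\eps)^2
\]
calls, by \eqref{eq:finest}. It is computed at most $B_k$ times in the run. Hence \eqref{eq:blocks} gives (2). Statement (1) follows from \eqref{eq:D0}.

\emph{Accuracy of the estimates.} By \eqref{eq:blocks}, $\sum_kB_k\le9K\Theta_0^2/r_K^2=K4^K$. So the whole algorithm makes at most $(m+1)SK4^K$ estimates \eqref{eq:D}. Each uses fresh samples. By Lemma \ref{lem:mom}, each is wrong with probability at most $e^{-L/8}$, conditionally on the past. Thus the probability that any estimate is wrong is at most
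\begin{equation}\label{eq:wrong}
me^{-L_0/8}+(m+1)SK4^Ke^{-L/8}\le\delta/2 .
\end{equation}

\emph{Success of one run.} We use (A3) only through the weaker inequality
\begin{equation}\label{eq:margin}
\langle\nabla g_i(x),x-x_*\rangle\ge\frac{\gamma_i\eps}4
\quad\text{if}\quad
\begin{cases}
g_i(x)>\eps/2,&i\ge1,\\
f(x)>f(x_*)+\eps/2,\ \ g(x)\le\eps,&i=0.
\end{cases}
\end{equation}
Fix a run and condition on everything preceding it. Let $\mathcal F_t$ contain all information available just before $p_t$ is drawn, including the estimates made at time $t$. Let $\tau$ be the first time $t$ at which one of the following holds:
\begin{itemize}
\item[(a)] $C_t\ge2\Theta_0^2$;
\item[(b)] some estimate made so far is wrong;
\item[(c)] step $t$ is productive and $f(x_t)\le f(x_*)+\eps/2$.
\end{itemize}
This is a bounded stopping time. We claim that, on $\{t<\tau\}$,
\begin{equation}\label{eq:drift}
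\E[\langle p_t,y_t-x_*\rangle\mid\mathcal F_t]\ge2w_t,\qquad\E[\|p_t\|_*^2\mid\mathcal F_t]\le w_t .
\end{equation}
At an outer time, this follows from \eqref{eq:sep}. At an inner time, Lemma \ref{lem:track} applies. A non-productive step along $g_i$ therefore has $g_i(x_t)>\eps/2$. A productive step has $g(x_t)\le\eps$ and, since (c) fails, $f(x_t)>f(x_*)+\eps/2$. In both cases \eqref{eq:margin} holds at $x_t$. Using $\|y_t-x_t\|\le\eta_i$ and $\gamma_i\eps/4=2M_i\eta_i$, we get
\[
h_i\langle\nabla g_i(x_t),y_t-x_*\rangle\ge h_iM_i\eta_i=2w_t .
\]
Also $h_i^2M_i^2=w_t$. This proves \eqref{eq:drift}.

Apply \eqref{eq:key} with $T=\tau$ and $u=x_*$, and take expectations. Since $\{t<\tau\}\in\mathcal F_t$, the bounds \eqref{eq:drift} give
\[
\E C_\tau=\E\sum_{t<\tau}\Big(w_t+\frac{r_{k_t}^2}{2K}\Big)\le\Theta_0^2 .
\]
By Markov's inequality, (a) holds at time $\tau$ with probability at most $1/2$.

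\emph{The output.} With probability at least $1-2^{-S}\ge1-\delta/2$, some run meets (b) or (c) before it ends. By \eqref{eq:wrong}, with probability at least $1-\delta$ no estimate is wrong and some recorded point $x$ satisfies $f(x)\le f(x_*)+\eps/2$. On this event, Lemma \ref{lem:track} and the choice of $\hat x$ give
\[
f(\hat x)\le f(x)+\eps/2\le f(x_*)+\eps,\qquad g(\hat x)\le3\eps/4+\eps/4=\eps .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lip}
Suppose that $Q$ has nonempty interior. Then (A2) may be replaced by the condition that $g_i$ is $M_i$-Lipschitz and $\nabla g_i$ is its derivative almost everywhere. Put $\rho=\min_i\gamma_i\eps/(120M_i\Theta_0)$ and $X=(1-\rho)x+\rho W$, with $W$ uniform on $Q$. Use the functions $g_i^\rho(x)=\E g_i(X)$ and the oracles $(1-\rho)\nabla g_i(X,\xi)$ and $g_i(X,\xi)$. They satisfy (A1) with variances $\sigma_i^2+\eps^2$, and (A2) by Fubini's theorem.

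The quantities $M_i\|X-x\|$ and $|g_i(X)-g_i^\rho(x)|$ are at most $\gamma_i\eps/40$. Since $(1-\rho)(\frac14-\frac3{40})\ge\frac18$, (A3) implies \eqref{eq:margin} for the $g_i^\rho$ with $\eps/2$ in place of $\eps$. The proof above uses no other property of $x_*\in Q$. It yields $f^\rho(\hat x)\le f^\rho(x_*)+\eps/2$ and $g_i^\rho(\hat x)\le\eps/2$ for $i\ge1$, so $\hat x$ is an $\eps$-solution of \eqref{eq:problem}.
\end{remark}

\section{Averaged Mirror Descent for Quasar Convex Problems With a Feasible Center}\label{sec:avg}

In this section, $f$ satisfies Definition \ref{def:quasar} with a feasible center $x_*$, and all functions have common parameters $M,\sigma,\gamma$. For a fixed number of constraints, the logarithmic factors can then be removed. Put
\[
B=\sigma+\frac{6M\Theta_0}\gamma,\quad T=\left\lceil\Big(\frac{29mB}{\eps}\Big)^2\right\rceil,\quad b=3B\sqrt{mT},\quad h=\frac{\Theta_0}{(m+1)M\sqrt T},
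\]
and let $\psi(u)=\int_0^u\min\{1,(s/b-2)_+\}\,ds$. Then $\psi(u)\ge(u-3b)_+$. The derivative $\psi'$ takes values in $[0,1]$, is $1/b$-Lipschitz, and vanishes for $u\le2b$.

\begin{algorithm}[ht]
\caption{Averaged Stochastic Mirror Descent for Problems With a Feasible Center.}
\label{alg:avg}
\begin{algorithmic}[1]
\STATE Set $x_1=z_1=x_0$ and $U_{i,1}=0$ for $i=1,\dots,m$.
\FOR{$t=1,\dots,T-1$}
\STATE Let $x(s)=z_t+(t/s)^{1/\gamma}(x_t-z_t)$ for $s\in[t,t+1]$.
\STATE Set $x_{t+1}=x(t+1)$ and $q_t=x(s_t)$, with $s_t$ uniform on $[t,t+1]$.
\STATE Sample $v_{i,t}=\nabla g_i(q_t,\xi)$ for $i\ge0$, and $G_{i,t}=g_i(q_t,\xi)$ for $i\ge1$.
\STATE $v_t=v_{0,t}+\sum_{i=1}^m\psi'(U_{i,t})v_{i,t}$, \quad $z_{t+1}=\Mirr_{z_t}(hv_t)$.
\STATE $U_{i,t+1}=U_{i,t}+G_{i,t}+\gamma^{-1}\langle v_{i,t},z_t-q_t\rangle$ for $i\ge1$.
\ENDFOR
\STATE \textbf{Output:} $x_T$.
\end{algorithmic}
\end{algorithm}

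\begin{theorem}\label{thm:avg}
Let \textup{(A1)--(A3)} hold, and let $f$ be $\gamma$-quasar convex on $Q$ with the feasible center $x_*$. Then Algorithm \ref{alg:avg} returns an $\eps$-solution with probability at least $3/4$. It makes at most $(2m+1)T$ calls, which for fixed $m$ is $O((M^2\Theta_0^2/\gamma^2+\sigma^2)/\eps^2)$.
\end{theorem}

\begin{proof}
Let $\E_t$ denote expectation given the history before iteration $t$. The curve $x(s)$ moves monotonically along a segment in $Q$, and $sx'(s)=(z_t-x(s))/\gamma$. By (A2), integrating the derivative of $s\,g_i(x(s))$ gives
\begin{equation}\label{eq:identity}
(t+1)g_i(x_{t+1})-t\,g_i(x_t)=\E_t\big[g_i(q_t)+\gamma^{-1}\langle\nabla g_i(q_t),z_t-q_t\rangle\big].
\end{equation}
Hence, for $i\ge1$, the process $Y_{i,t}=U_{i,t}-t\,g_i(x_t)+g_i(x_1)$ is a martingale starting at $0$. The oscillation of $g_i$ on $Q$ is at most $3M\Theta_0$, so its increments have conditional variance at most $B^2$. By Doob's maximal inequality, the event
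\[
\mathcal A=\{|Y_{i,t}|\le b\ \text{ for all }1\le i\le m,\ t\le T\}
\]
has probability at least $1-mTB^2/b^2=8/9$. Let $\tau$ be the first time at which some $|Y_{i,t}|$ exceeds $b$, or $T$ if there is none.

If $g_i<0$ throughout $Q$, then $U_{i,t}\le b+g_i(x_t)-g_i(x_1)\le2b$ for $t<\tau$. Such a constraint has weight zero before $\tau$ and holds at $x_T$, so we omit it below. Every remaining constraint vanishes somewhere in $Q$. It therefore satisfies $|g_i|\le3M\Theta_0$ and $\E_t(U_{i,t+1}-U_{i,t})^2\le B^2$.

Bernoulli's inequality gives $\|q_t-x_t\|\le3\Theta_0/(\gamma t)$. Thus, for $t<\tau$,
\[
t\,g_i(q_t)\ge t\,g_i(x_t)-3M\Theta_0/\gamma\ge U_{i,t}-b-B\ge U_{i,t}-2b .
\]
So $\psi'(U_{i,t})>0$ implies $g_i(q_t)>0$, and then (A3) applies to $g_i$ at $q_t$.

Consider the following sum of nonnegative terms:
\[
P_t=t\,(f(x_t)-f(x_*))+\sum_{i\ge1}\psi(U_{i,t})+\frac{V(x_*,z_t)}{\gamma h}.
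\]
Use \eqref{eq:identity} for the first term, smoothness of $\psi$ for the second, and Lemma \ref{lem:md} for the third. For $t<\tau$, we obtain
\begin{align*}
\E_t[P_{t+1}-P_t]\le{}&\E_t\Big[f(q_t)-f(x_*)+\sum_{i\ge1}\psi'(U_{i,t})g_i(q_t)-\frac1\gamma\langle v_t,q_t-x_*\rangle\Big]\\
&+\frac{mB^2}{2b}+\frac{h(m+1)^2M^2}{2\gamma}.
\end{align*}
Conditioning on $q_t$ and using Definition \ref{def:quasar} and (A3), we see that the expectation on the right is nonpositive. Therefore
\[
\E P_\tau\le3M\Theta_0+\frac{3(m+1)M\Theta_0\sqrt T}{2\gamma}+\frac{B\sqrt{mT}}6\le2mB\sqrt T .
\]
With probability at least $1-\frac18-\frac19>\frac34$, both $\mathcal A$ and $P_\tau\le16mB\sqrt T$ hold. Then $\tau=T$, $f(x_T)-f(x_*)\le16mB/\sqrt T\le\eps$, and
\[
T\,g_i(x_T)\le U_{i,T}+b+B\le P_T+4b+B\le29mB\sqrt T\le T\eps .\qedhere
\]
\end{proof}

\section{Lower Bounds for Quasar Convex Problems With Expectation Constraints}\label{sec:lower}

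In this section, $Q$ is the Euclidean ball of radius $R$ about $x_0=0$ in $\mathbb R^n$, $d(x)=\|x\|^2/2$, and $\Theta_0^2=R^2/2$. Methods may be adaptive and randomized. The letter $c$ denotes positive absolute constants. For $\theta\in\{-1,1\}^n$, put $x_\theta=R\theta/\sqrt n$. We use a standard form of Fano's argument.

\begin{lemma}\label{lem:fano}
Let $\theta$ be uniform on $\{-1,1\}^n$. Let $A_\theta\subset Q$ be Borel sets such that each fixed point belongs to $A_\theta$ with probability at most $\beta$. Suppose that a method makes at most $N$ calls to an oracle depending on $\theta$. Suppose also that, for each query and each $\theta$, the answer has Kullback--Leibler divergence at most $\kappa$ from that of a reference oracle independent of $\theta$. If the method produces at most $J$ points, and with probability at least $1/2$ one of them lies in $A_\theta$, then
\[
N\kappa\ge\tfrac12\ln\frac1{J\beta}-\ln2 .
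\]
\end{lemma}

\begin{proof}
By the chain rule, the joint laws of $\theta$ and the transcript under the two oracles have divergence at most $N\kappa$. The stated event has probability $p\ge1/2$ under the first law and $q\le J\beta$ under the second. By data processing, $N\kappa$ is at least the divergence between the Bernoulli laws with these parameters, which is at least $p\ln(1/q)-\ln2$.
\end{proof}

\subsection{Optimality of the Proposed Methods.}

For a smooth objective, Saad, Lee and Orabona \cite{Saad} proved a bound like part (1) below, up to a factor $\ln(2/\gamma)$. We use their idea of hiding a steep well, in a form that also allows value calls.

\begin{theorem}\label{thm:lower}
Fix parameters with $\eps\le\min_iM_iR/64$, $\sigma_1,\dots,\sigma_m>0$ and $\delta\le1/4$, and let $n$ be sufficiently large. Suppose that a method returns an $\eps$-solution with probability at least $1-\delta$ on every instance satisfying \textup{(A1)--(A3)}.
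\begin{enumerate}
\item For each $0\le i\le m$, on some instance it makes at least $cM_i^2R^2/(\gamma_i\eps)^2$ calls to $g_i$ in expectation.
\item On some instance it makes at least $\sigma_i^2\ln(1/\delta)/(18\eps^2)$ value calls to $g_i$ in expectation, simultaneously for all $1\le i\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Drop the index $i$ from the parameters. Let all the other functions be zero. With $s=\|x-x_\theta\|/R$, put
\[
g_i(x)=\min\{8\eps s^2,\ 2\eps(1-\gamma)+8\gamma\eps s^2\},\qquad A_\theta=\{x\in Q:s\le1/2\}.
\]
The first branch applies on $A_\theta$ and the second outside it. Let $\nabla g_i$ be the gradient of the corresponding branch. Then (A2) holds, $\|\nabla g_i\|\le32\eps/R\le M/2$, and
\[
\langle\nabla g_i(x),x-x_\theta\rangle\ge16\gamma\eps s^2\ge\gamma g_i(x).
\]
So (A3) holds with $x_*=x_\theta$. Every $\eps$-solution lies in $A_\theta$, since $g_i>2\eps$ elsewhere. Add $\mathcal N(0,\frac{M^2}{2n}I)$ noise to gradients and, if $i\ge1$, $\mathcal N(0,\sigma^2)$ noise to values. This gives (A1).

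Let $N=2^{-13}M^2R^2/(\gamma\eps)^2$, and suppose that the expected number of calls to $g_i$ is at most $N/4$ for every $\theta$. Stop the method if it tries to exceed $N$ such calls. It still succeeds with probability at least $1/2$. Now modify the oracle so that it uses the second branch everywhere. With the same randomness, the two executions agree until the first call to $g_i$ in $A_\theta$. Hence, under the modified oracle, a query to $g_i$ or the output lies in $A_\theta$ with probability at least $1/2$.

The modified answers depend on $\theta$ only through the terms $-16\gamma\eps x_\theta/R^2$ in the gradient and $-16\gamma\eps\langle x,x_\theta\rangle/R^2$ in the value. Delete these terms to obtain a reference oracle. The divergence is $\kappa=256n\gamma^2\eps^2/(MR)^2$ for a gradient call. For a value call it is at most $128\gamma^2\eps^2/\sigma^2$, which is at most $\kappa$ for large $n$.

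If $x\in A_\theta$, then $\langle x,x_\theta\rangle\ge R^2/2$. Hoeffding's inequality therefore allows $\beta=e^{-n/8}$. Lemma \ref{lem:fano} gives
\[
\frac n{32}=N\kappa\ge\frac n{16}-\frac12\ln(N+1)-\ln2,
\]
which is false for large $n$.

(2) Put $u(x)=4\eps\langle e_1,x\rangle/R$. In the base instance, $f=-u$ and all constraints equal $u$. In the $i$-th alternative, only $g_i$ changes, to $u+3\eps$. Gradients are exact, and values of $g_i$ have $\mathcal N(0,\sigma_i^2)$ noise. These linear instances satisfy (A1)--(A3).

The event $\{u(\hat x)\ge-\eps\}$ has probability at least $1-\delta$ in the base instance and at most $\delta$ in each alternative. Let $N_i$ be the expected number of value calls to $g_i$ in the base instance. Only these calls distinguish it from the $i$-th alternative. The chain rule and data processing give
\[
N_i\,\frac{9\eps^2}{2\sigma_i^2}\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta .\qedhere
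\]
\end{proof}

Thus each of the bounds \eqref{eq:each} is optimal up to logarithms, and one algorithm attains them all. For the total number of calls we obtain the following.

\begin{corollary}\label{cor:exact}
Take common parameters $M,\gamma$ and $\sigma>0$, with $\eps\le MR/64$ and success probability $3/4$. Consider the minimax expected number of calls, in the worst case over the dimension.
\begin{enumerate}
\item If $\sigma\ge M\Theta_0$ or $m\le\gamma^{-2}$, then under \textup{(A1)--(A3)} this number equals
\[
\frac{M^2R^2}{\gamma^2\eps^2}+\frac{m\sigma^2}{\eps^2}
\]
up to logarithmic factors.
\item For fixed $m\ge2$ and the class of Theorem \ref{thm:avg}, it equals $(M^2R^2/\gamma^2+\sigma^2)/\eps^2$ up to constant factors.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorems \ref{thm:main} and \ref{thm:lower}. In part (2), the upper bound is Theorem \ref{thm:avg}. The instances in Theorem \ref{thm:lower}(1) with $i=0$ have a feasible center, which gives the first term of the lower bound. For the second term, take $f=0$ and $g_1=-g_2=u+a$ with $a\in\{0,3\eps\}$, and let the other constraints be zero. The two instances have the same gradients and disjoint sets of $\eps$-solutions. The proof of Theorem \ref{thm:lower}(2) applies to the total number of value calls to $g_1$ and $g_2$.
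\end{proof}

\subsection{The Quasar Convexity Inequality Alone Is Not Sufficient.}

With exact values, the analysis of switching methods makes no use of (A2). Any bounded vectors satisfying (A3) serve as well as subgradients. With noisy values, this is no longer true. The instances below are discontinuous; their purpose is to show what cannot follow from (A1) and (A3) alone.

\begin{theorem}\label{thm:four}
Let $m=2$, $\sigma>0$ and $n=\lfloor(MR/(4\gamma\eps))^2\rfloor\ge128$. Suppose that a method returns an $\eps$-solution with probability at least $3/4$ on all instances satisfying \textup{(A1)} and \textup{(A3)} with common parameters $M,\sigma,\gamma$. Then, on some such instance, its expected number of value calls is at least
\[
c\,\frac{M^2R^2\sigma^2}{\gamma^2\eps^4}.
\]
This holds even if gradient calls are exact and free.
\end{theorem}

\begin{proof}
Let $a=R/\sqrt n\ge4\gamma\eps/M$, $f=0$ and $x_*=x_\theta=a\theta$. Write $x^{(j)}$ for the coordinates of $x$. If $|x^{(j)}|\le a/2$ for some $j$, take the smallest such $j$ and put
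\[
\nabla g_1(x)=-\nabla g_2(x)=Me_j,\qquad g_1(x)=-g_2(x)=-2\eps\theta_j .
\]
Exactly one constraint is positive. It equals $2\eps$ and satisfies $\langle\nabla g_i(x),x-x_*\rangle\ge Ma/2\ge2\gamma\eps$.

At all other points, put $\nabla g_1(x)=\nabla g_2(x)=M\sign(x)/\sqrt n$. Let $A_\theta$ consist of those among them with $\langle\sign(x),\theta\rangle>n/4$. Set $g_1=g_2=0$ on $A_\theta$, and $g_1=g_2=2\eps$ at the remaining points. At the remaining points,
\[
\langle\nabla g_i(x),x-x_*\rangle\ge\frac{Ma}{\sqrt n}\Big(\frac n2-\frac n4\Big)=\frac{MR}4\ge2\gamma\eps .
\]
Thus $x_*\in A_\theta$ is feasible, (A3) holds, and $A_\theta$ is the set of $\eps$-solutions.

Add $\mathcal N(0,\sigma^2)$ noise to the values. Gradient calls do not depend on $\theta$. A value call has divergence at most $2\eps^2/\sigma^2$ from $\mathcal N(0,\sigma^2)$. Hoeffding's inequality allows $\beta=e^{-n/32}$. If the expected number of value calls is at most $N/4$ for every $\theta$, we truncate the method at $N$ such calls and apply Lemma \ref{lem:fano} with $J=1$. This gives $2N\eps^2/\sigma^2\ge n/64-\ln2\ge n/128$, which proves the claim.
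\end{proof}

\section{Conclusions}

We have shown that non-smooth quasar convex problems with expectation constraints can be solved globally with about $\eps^{-2}$ samples, and that the dependence on each function's parameters is optimal up to logarithms. The improvement over $\eps^{-4}$ comes from controlling the movement of mirror descent and integrating subgradients along its trajectory.

Two questions remain open. When both $\sigma\ll M\Theta_0$ and $m\gg\gamma^{-2}$, our lower bounds do not match the term $mM^2\Theta_0^2/\eps^2$ in the total \eqref{eq:total}. We also do not know whether the logarithmic factors in Theorem \ref{thm:main} can be removed for the full class (A1)--(A3).

\begin{thebibliography}{99}

\bibitem{Alkousa} M.~S. Alkousa, \emph{Mirror descent methods for quasar convex optimization problems with non-smooth inequality constraints}, arXiv:2607.22551, 2026.

\bibitem{Bayandina} A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov, \emph{Mirror descent and convex optimization problems with non-smooth inequality constraints}, in Large-Scale and Distributed Optimization, Springer, 2018.

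\bibitem{Boob} D. Boob, Q. Deng, G. Lan, \emph{Stochastic first-order methods for convex and nonconvex functional constrained optimization}, Math. Program. 197, 2023.

\bibitem{CutAnytime} A. Cutkosky, \emph{Anytime online-to-batch, optimism and acceleration}, ICML, 2019.

\bibitem{CutCombine} A. Cutkosky, \emph{Combining online learning guarantees}, COLT, 2019.

\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona, \emph{Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion}, ICML, 2023.

\bibitem{Davis} D. Davis, D. Drusvyatskiy, S. Kakade, J.~D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math. 20, 2020.

\bibitem{Giles} M.~B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res. 56, 2008.

\bibitem{Hardt} M. Hardt, T. Ma, B. Recht, \emph{Gradient descent learns linear dynamical systems}, J. Mach. Learn. Res. 19, 2018.

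\bibitem{Hinder} O. Hinder, A. Sidford, N. Sohoni, \emph{Near-optimal methods for minimizing star-convex functions and beyond}, COLT, 2020.

\bibitem{Jin} J. Jin, \emph{On the convergence of first order methods for quasar-convex optimization}, preprint, 2020.

\bibitem{Kovalev} D. Kovalev, \emph{Stochastic non-smooth convex optimization with unbounded gradients}, arXiv:2605.15522, 2026.

\bibitem{LanZhou} G. Lan, Z. Zhou, \emph{Algorithms for stochastic optimization with expectation constraints}, arXiv:1604.03887, 2016.

\bibitem{Luo} Z. Luo, A. Upadhyay, M.~B. Sahin, S.~B. Moon, A. Makur, A. Hashemi, \emph{Unified high-probability analysis of stochastic variance-reduced estimation}, arXiv:2605.15388, 2026.

\bibitem{Rubio} D. Mart\'inez-Rubio, \emph{Smooth quasar-convex optimization with constraints}, arXiv:2510.01943, 2025.

\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

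\bibitem{NesterovShikhman} Yu. Nesterov, V. Shikhman, \emph{Quasi-monotone subgradient methods for nonsmooth convex minimization}, J. Optim. Theory Appl. 165, 2015.

\bibitem{Polyak} B.~T. Polyak, \emph{A general method of solving extremum problems}, Soviet Math. Dokl. 8, 1967.

\bibitem{Saad} E.~M. Saad, W.-C. Lee, F. Orabona, \emph{New lower bounds for stochastic non-convex optimization through divergence decomposition}, arXiv:2502.14060, 2025.

\bibitem{Upadhyay} A. Upadhyay, S.~B. Moon, Z. Luo, A. Hashemi, \emph{Variance reduction for stochastic switching in functionally constrained federated optimization}, arXiv:2601.16897, 2026.

\bibitem{YuNeelyWei} H. Yu, M.~J. Neely, X. Wei, \emph{Online convex optimization with stochastic constraints}, NeurIPS, 2017.

\bibitem{YuLeeLee} K. Yu, J. Lee, D. Lee, \emph{Constrained online convex optimization without Slater's condition}, arXiv:2606.31480, 2026.

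\bibitem{Zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, \emph{Complexity of finding stationary points of nonconvex nonsmooth functions}, ICML, 2020.

\bibitem{ZhouXuGu} D. Zhou, P. Xu, Q. Gu, \emph{Stochastic nested variance reduction for nonconvex optimization}, J. Mach. Learn. Res. 21, 2020.

\end{thebibliography}

\end{document}
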